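\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=0.9in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\arabic{enumi})}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\Mx}{\mathfrak M}
\newcommand{\p}{\mathbf p}
\newcommand{\g}{\mathbf g}
\newcommand{\h}{\mathbf h}
\newcommand{\y}{\mathbf y}
\newcommand{\e}{\mathbf e}
\newcommand{\bg}{\boldsymbol\gamma}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\fac}[1]{\|#1\|_{\gamma_2}}

\title{Learning collective revealed preferences: sharp generalization bounds and a threshold in the number of goods}
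\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Constructive Rationalization Method of Zhang, Guo, Wang, and Ye fits a surrogate market of CES, Leontief, and linear consumers to $K$ observations of aggregate demand for $n$ goods. Its known generalization bound decays like $K^{-1/2}$ and grows polynomially with $n$ and with bounds on prices, tastes, and elasticities. We remove the boundedness assumptions and obtain the optimal additive terms, $\sqrt{n/K}$ for constant wealth and $n/\sqrt K$ for linear wealth. We then show that a surrogate market which fits the data can generalize much faster, and we determine when. For well-specified markets, the minimax risk is $K^{-1+o(1)}$ if $n=o(\log K)$, and its exponent lies strictly between $1/2$ and $1$ if $n=\Theta(\log K)$. If $n/\log K\to\infty$, no learner improves on the additive terms by more than a factor $K^{o(1)}$, even from noiseless data. For a fixed number of goods, the minimax risk is $(\log K)^{n+O(1)}/K$.
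\end{abstract}

\section{Introduction}

Pricing and allocation decisions require forecasts of demand at prices that have not been tried. Often the only record available is how much of each good the whole market bought at past prices, with no trace of who bought it.

For this setting, \citet{zhang} proposed the Constructive Rationalization Method (CRM). It builds a surrogate market out of simple artificial consumers, called \emph{androids}, and divides wealth among them so as to reproduce the observed expenditure shares. Their main theorem bounds the prediction error of the surrogate independently of the number of androids, and it leads to a sample size of order $\epsilon^{-2}$ for accuracy $\epsilon$. Each sample is an observation of an entire market, so samples are expensive. We therefore ask: \textbf{How many aggregate observations does a surrogate market really need?}

\subsection{Motivation and our approach}

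Let $L(\h)$ and $R(\h)$ be the empirical risk and the generalization risk of a surrogate market $\h$. Suppose that log-prices, taste vectors, and elasticities are bounded by $D_\p$, $D_\y$, and $D_\sigma$. For constant wealth and a fixed number of android classes, \citet[Theorem 5.1]{zhang} state that, with probability $1-\delta$,
\begin{equation}\label{eq.old}
R(\h)\le L(\h)+\frac{\mathrm{poly}(n,D_\sigma,D_\y,D_\p)}{\sqrt K}+O\Big(\sqrt{\tfrac{\ln(2/\delta)}{K}}\Big).
\end{equation}
For linear wealth, their Corollary 5.1 multiplies the middle term by $n$. The numerator that they derive for CES androids has order $\sqrt{n(D_\y^2+nD_\sigma^2)(n+D_\p^2)}$. Prices in the simplex force $D_\p\ge\sqrt n\ln n$, so for $D_\sigma\ge1$ this is at least $n^{3/2}\ln n$. It diverges when some price approaches zero or when goods become close substitutes.

There is also reason to question the exponent. Aggregate demand is observed without noise, and a single linear or Leontief consumer can be learned at a rate close to $1/K$ \citep{balcan}. A market, however, is a mixture of arbitrarily many consumers, and the loss is a norm. For such problems an exact fit does not in general give a rate better than $K^{-1/2}$ \citep{srebro}.

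We treat both issues through one representation. Every android is an average of \emph{pure rules}, which spend the whole budget on one good, and the prices at which a pure rule selects a given good form an orthant in relative log-prices. Counting pure rules gives a bound with no scale parameters. Factoring the incidence matrix of points and orthants through a Euclidean space gives faster rates. In the other direction, a market with many goods can hide an independent sign at each of many prices, which gives lower bounds.

\subsection{Contributions}

First, we replace the middle term of \eqref{eq.old} by $C\sqrt{n/K}$ for constant wealth and by $Cn/\sqrt K$ for linear wealth, where $C$ is an absolute constant (Theorem~\ref{thm.main}(1)). No boundedness is assumed, and both terms are optimal.

Second, we prove a bound on $|\sqrt{R(\h)}-\sqrt{L(\h)}|$ that holds for all surrogate markets and all price distributions (Theorem~\ref{thm.main}(2)). For fixed $n$, it gives $R(\h)\le2L(\h)+\epsilon$ from $O(\epsilon^{-1}\ln^{n+1}(1/\epsilon))$ samples. This applies to CRM as it stands, at any iteration.

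Third, we prove lower bounds for arbitrary learners with noiseless data (Theorem~\ref{thm.lower}). Together with the upper bounds, they locate the change from the rate $K^{-1}$ to the rate $K^{-1/2}$ at $n\asymp\log K$ (Corollary~\ref{cor.rates}).

\section{Related literature}

\subsection{Learning individual and collective demand}

Statistical learning from revealed preferences goes back to \citet{beigman}. \citet{balcan} obtained nearly tight sample bounds for one consumer in several parametric classes. For markets, the closest work is \citet{zhang}, whose model and loss we adopt. We also retain their use of vector contraction and their decomposition of linear wealth by goods.

The representation of logit shares by Gumbel noise is classical \citep{mcfadden}, and its application to CES demand is due to \citet{anderson}. \citet{sandomirskiy} relate aggregates of linear consumers to additive random utility models. Our count of pure rules is the familiar count of regions in a tropical hyperplane arrangement \citep{ardila}; we give a proof that handles ties.

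\subsection{Fast rates and the complexity of orthants}

\citet{srebro} established bounds that improve with the quality of fit for smooth losses, and showed that such bounds can fail for the absolute loss. \citet{attias} characterize learnability in realizable regression. Our relative deviation lemma combines chaining with symmetrization of an offset process, a device used by \citet{liang}.

Mixtures of orthants are multivariate distribution functions. Their entropy under Lebesgue measure was studied by \citet{blei}, and their estimation from noisy data by \citet{fang}. We need arbitrary point sets and growing dimension. \citet{matousek} determined the order of the factorization norm of orthants in fixed dimension, and its value on the Boolean cube. One of our two estimates of this norm is the range tree of \citet{bentley}. The other remains useful in dimension $c\log K$ for every constant $c$, a regime studied for range searching by \citet{chan}. It uses the small-arc argument for polynomials, as in \citet{borwein}. Our lower bounds use the fourth moment method \citep{berger} and hyperbolic crosses \citep{dung}.

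\section{Preliminaries}

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex in $\R^n$, and $\e_j$ for its vertices. Throughout, $n\ge2$. The letters $C,c$ denote positive absolute constants that may change from line to line; subscripts indicate any dependence. An $\epsilon$-cover of a set need not be contained in that set.

\subsection{Problem setting}

\paragraph{Real market.}
Prices $\p_1,\dots,\p_K$ are drawn independently from an arbitrary distribution $\tau$ on the relative interior of $\Delta_n$. We observe the market expenditure shares $\g(\p_k)$, where $\g$ is an arbitrary measurable map into $\Delta_n$. For a predictor $\h$, put
\[
L(\h)=\frac1K\sum_{k=1}^K\|\h(\p_k)-\g(\p_k)\|,\qquad R(\h)=\E_{\p\sim\tau}\|\h(\p)-\g(\p)\|.
\]
The norm is $\ell_\infty$, as in \eqref{eq.old}, unless another is specified.

\paragraph{Surrogate market.}
Let $\cH$ be the universe of androids, defined below. Fix a measurable map $\beta:\Delta_n\to\Delta_B$. Android $t\in[T]$ has share function $\bg_t\in\cH$ and wealth $w_t(\p)=\sum_{l}b_{tl}\beta_l(\p)$, where $b_{tl}\ge0$ and $\sum_tb_{tl}=1$ for each $l\in[B]$. As $T$ and the androids vary, the aggregate share $\sum_tw_t\bg_t$ ranges over
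\[
\cS=\Big\{\h=\sum_{l=1}^B\beta_l\,\hat\bg_l\ :\ \hat\bg_1,\dots,\hat\bg_B\in\conv(\cH)\Big\}.
\]
\emph{Constant wealth} is the case $B=1$. \emph{Linear wealth} is the case $B=n$ and $\beta(\p)=\p$; there the population $\hat\bg_l$ owns good $l$.\footnote{The class $\cS$ is measurably indexed by a standard Borel space. The suprema and the empirical risk minimizers below can therefore be taken universally measurable.}

\subsection{Expenditure shares}

For $\y\in\R^n$ and $\omega\in\{-1,1\}$, let $J^\omega(\y,\p)$ be the smallest index $j$ that maximizes $y_j+\omega\ln p_j$. We call $\p\mapsto\e_{J^\omega(\y,\p)}$ a \emph{pure rule}. The pure rules with $\omega=-1$ are the linear androids, with ties resolved by index. Those with $\omega=1$ serve only in the analysis.

The universe $\cH$ consists of the linear androids and of all shares
\begin{equation}\label{eq.ces}
\gamma_j(\p)=\frac{e^{y_j}p_j^{-\sigma}}{\sum_{i}e^{y_i}p_i^{-\sigma}},\qquad \y\in\R^n,\quad\sigma\in[-1,\infty).
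\end{equation}
These are the CES shares, including Leontief ($\sigma=-1$) and Cobb-Douglas ($\sigma=0$). Thus $\cH$ is the universe in \eqref{eq.old} with the bounds on its parameters removed.

\section{Performance guarantees}

\subsection{Generalization risk}

For integers $d,r\ge0$, let $\Phi(d,r)=\sum_{i=0}^d\binom ri$. For $d,r\ge1$, let
\begin{equation}\label{eq.psi}
\Psi(d,r)=\min\Big\{\Phi(d,r),\ 2^{\frac r2-\frac{r^2}{2000(d+r)}}\Big\}.
\end{equation}
Our main result follows. Its two parts are proved in Appendices~\ref{app.slow} and~\ref{app.fast}.

\begin{theorem}[Generalization bound]\label{thm.main}
Let the loss be the $\ell_q$ norm with $2\le q\le\infty$, and let $\delta\in(0,1)$. Put $r=\lceil\log_2(2K)\rceil$ and $\kappa=\sum_{l=1}^B(\E_\tau\beta_l^2)^{1/2}\le\sqrt B$. With probability at least $1-\delta$, every $\h\in\cS$ satisfies
\begin{enumerate}
\item $\displaystyle |R(\h)-L(\h)|\le C\,\frac{\kappa\sqrt n+\sqrt{\ln(2/\delta)}}{\sqrt K}$;
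\item $\displaystyle \big|\sqrt{R(\h)}-\sqrt{L(\h)}\big|\le\sqrt{\frac\Gamma K}$, where $\Gamma=C\big(Bn^3r^2\,\Psi(n-1,r)+\ln(2/\delta)\big)$.
\end{enumerate}
Part (2) also holds for $1\le q<2$.
\end{theorem}

In part (1), linear wealth costs a factor $\kappa\le\sqrt n$, in place of the factor $n$ known before. It costs much less when prices are balanced. For example, the uniform distribution on $\Delta_n$ has $\E p_l^2=2/(n(n+1))$, so $\kappa\le\sqrt2$.

Part (2) implies
\[
R(\h)\le L(\h)+2\sqrt{L(\h)\Gamma/K}+\Gamma/K\le2L(\h)+2\Gamma/K.
\]
For fixed $n$, $B$, and $\delta$, we have $\Gamma=O(\ln^{n+1}K)$.

\begin{remark}[Misspecification and inexact separation]
The theorem does not require that $\g\in\cS$ or that CRM be run to optimality. If the output $\hat\h$ minimizes $L$ over $\cS$ to within $\epsilon_{\rm opt}$, then two applications of part (2) give
\[
R(\hat\h)^{1/2}\le\inf_{\h\in\cS}R(\h)^{1/2}+\epsilon_{\rm opt}^{1/2}+2(\Gamma/K)^{1/2}.
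\]
\end{remark}

\subsection{Lower bounds}

From here on, wealth is constant or linear, and we set
\[
\nu=n\ \text{ for constant wealth},\qquad\nu=n^2\ \text{ for linear wealth}.
\]
The minimax risk for well-specified markets is
\[
\Mx(n,K)=\inf_{\hat\h}\ \sup_{\tau,\ \g\in\cS}\ \E\,R(\hat\h).
\]
The infimum is over all learners. They may be randomized, may know $\tau$, and may return predictors outside $\cS$.

\begin{theorem}[Lower bounds]\label{thm.lower}\leavevmode
\begin{enumerate}
\item Let $n\ge4$ and $K\ge\nu$. Let $m\ge2$ be a power of two, and let $a\ge0$ be an integer with $am^4\le n/4$. Then
\[
\Mx(n,K)\ge c\,12^{-a/2}\min\Big\{\sqrt{\frac\nu K},\ \frac{\nu\,m^{a/2}}K\Big\}.
\]
\item For all $n,K\ge2$, we have $\Mx(n,K)\ge c_n(\ln K)^{n-5/2}/K$.
\item For all $n\ge8$ and $K\ge\nu$, there are $\tau$ and $\g\in\cS$ with $\E\sup_{\h\in\cS}(R(\h)-L(\h))\ge c\sqrt{\nu/K}$.
\end{enumerate}
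\end{theorem}

The proof is in Appendix~\ref{app.lower}. By part (3), the additive term $\sqrt{\nu/K}$ from Theorem~\ref{thm.main}(1) has the right order for every $K\ge\nu$. All the hard markets consist of finitely many linear consumers, and their taste vectors and log-prices have entries of size $O(\ln n)$. They therefore satisfy the assumptions behind \eqref{eq.old} with $D_\y,D_\p=O(\sqrt n\ln n)$.

\subsection{The threshold in the number of goods}

The two theorems combine as follows; see Appendix~\ref{app.rates}.

\begin{corollary}[Minimax rates]\label{cor.rates}
In parts (2)--(4), let $K\to\infty$ and $n=n(K)$.
\begin{enumerate}
\item For all $n,K\ge2$, we have $c_n(\ln K)^{n-5/2}/K\le\Mx(n,K)\le C_n(\ln K)^{n+1}/K$.
\item If $n=o(\log K)$, then $\Mx(n,K)=K^{-1+o(1)}$.
\item If $c_1\le n/\log_2K\le c_2$ for constants $c_1,c_2>0$, then there is $\eta=\eta(c_1,c_2)>0$ such that $K^{-1+\eta}\le\Mx(n,K)\le K^{-1/2-\eta}$ for all large $K$.
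\item If $n/\log K\to\infty$ and $K\ge\nu$, then $\Mx(n,K)=K^{o(1)}\sqrt{\nu/K}$.
\item If $\nu\le K\le n^A$ for a constant $A$, then $c_A\sqrt{\nu/K}\le\Mx(n,K)\le C\sqrt{\nu/K}$.
\end{enumerate}
Every empirical risk minimizer over $\cS$ attains all the upper bounds.
\end{corollary}

In particular, no learner has risk $\mathrm{poly}(n)\,K^{-1/2-\eta}$ for a fixed $\eta>0$, as the choice $n=\lceil\ln^2K\rceil$ in part (4) shows. A faster rate thus requires a superpolynomial dependence on $n$, such as the one in $\Psi$.

\section{Conclusion}

Surrogate markets generalize without any bound on prices, tastes, or elasticities. For well-specified markets, empirical risk minimization learns at a rate close to $1/K$ when $n=o(\log K)$, and the square-root rate is essentially unavoidable when $n/\log K\to\infty$. We have not determined the exact exponent when $n/\log K$ tends to a positive constant. For fixed $n$, our bounds differ by a factor $(\ln K)^{7/2}$. The results are statistical: they leave unchanged the computational cost of finding good androids and the misspecification error of $\cH$.

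\appendix
\section*{Roadmap of the appendix}

Appendix~\ref{app.pure} reduces androids to pure rules and counts these rules. Appendices~\ref{app.slow} and~\ref{app.fast} prove the two upper bounds and are independent of each other. Appendix~\ref{app.lower} constructs the hard markets, and Appendix~\ref{app.rates} derives the minimax rates.

\section{Expenditure shares as mixtures of pure rules}\label{app.pure}

\begin{lemma}[Representation]\label{lem.rep}
On any finite set of positive prices, every member of $\conv(\cH)$ agrees with a convex combination of pure rules.
\end{lemma}

\begin{proof}
It suffices to treat a share of the form \eqref{eq.ces}. Let $\mathbf G$ have independent standard Gumbel coordinates. By the logit formula, $\gamma_j(\p)$ is the probability that $j$ maximizes $y_j+G_j-\sigma\ln p_j$, and ties have probability zero. For $\sigma\ne0$, dividing the scores by $|\sigma|$ gives
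\[
\bg(\p)=\E\,\e_{J^\omega((\y+\mathbf G)/|\sigma|,\,\p)},\qquad\omega=-\mathrm{sign}(\sigma).
\]
Pure rules have finitely many restrictions to the given prices, so this expectation is a finite convex combination there. For $\sigma=0$, the share is a convex combination of the constants $\e_j$. On a finite set of prices, $\e_j$ agrees with the pure rule with $\y=t\e_j$ for large $t$.
\end{proof}

\begin{lemma}[Number of patterns]\label{lem.count}
For any prices $\p_1,\dots,\p_N$ and a fixed $\omega$, the pattern $(J^\omega(\y,\p_k))_{k\in[N]}$ takes at most $\binom{N+n-1}{n-1}$ values as $\y$ varies.
\end{lemma}

\begin{proof}
We show that a pattern is determined by the number of times that each good occurs in it. Write $x_{kj}=\omega\ln p_{kj}$. Let $\y,\y'$ produce patterns $J,J'$ with the same counts. For each $k$,
\begin{equation}\label{eq.exchange}
y_{J_k}+x_{kJ_k}\ge y_{J'_k}+x_{kJ'_k}.
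\end{equation}
When we sum over $k$, the terms in $\y$ cancel, so $\sum_kx_{kJ_k}\ge\sum_kx_{kJ'_k}$. Using $\y'$ gives the opposite inequality. Hence \eqref{eq.exchange} is an equality for every $k$, and the tie-breaking rule gives $J_k\le J'_k$. By symmetry, $J=J'$. There are $\binom{N+n-1}{n-1}$ possible vectors of counts.
\end{proof}

\section{Proof of Theorem~\ref{thm.main}(1)}\label{app.slow}

\subsection{A weighted Rademacher bound}

Let $\varepsilon_k$ and the coordinates of $\bxi_k\in\{\pm1\}^n$ be independent uniform signs.

\begin{lemma}\label{lem.rad}
For any positive prices $\p_1,\dots,\p_K$ and any $a\in\R^K$,
\[
\E\sup_{\bg\in\conv(\cH)}\sum_{k=1}^Ka_k\inner{\bxi_k}{\bg(\p_k)}\le C\sqrt n\,\|a\|_2.
\]
\end{lemma}

\begin{proof}
We may assume $\|a\|_2=1$. By Lemma~\ref{lem.rep}, it suffices to bound $\E\max_J\sum_ka_k\xi_{kJ_k}$, where $J$ ranges over the patterns of pure rules of both signs. The increments of this process are Rademacher sums with variance $2\varrho(J,J')^2$, where
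\[
\varrho(J,J')^2=\sum_{k:\,J_k\ne J'_k}a_k^2\le1.
\]
Suppose that $Q\ge2$ patterns have pairwise distances greater than $\epsilon\in(0,1)$. Draw $N=\lceil2\epsilon^{-2}\ln Q\rceil$ indices independently with probabilities $a_k^2$. A given pair of patterns agrees on all of them with probability at most $e^{-N\epsilon^2}\le Q^{-2}$. Some draw therefore separates all pairs, and Lemma~\ref{lem.count} gives
\[
Q\le2\binom{N+n}n\le\big(2e(1+N/n)\big)^n.
\]
With $v=(\ln Q)/n$, this implies $e^v\le4e(1+v)\epsilon^{-2}\le8e\cdot e^{v/2}\epsilon^{-2}$. Thus $\ln Q\le4n\ln(5/\epsilon)$. Dudley's entropy integral \citep[Chapter 11]{ledoux} now bounds the expected maximum by $C\int_0^1\sqrt{n\ln(5/\epsilon)}\,d\epsilon\le C\sqrt n$.
\end{proof}

\subsection{The generalization bound}

\begin{proof}[Proof of Theorem~\ref{thm.main}(1)]
The inequality of \citet{maurer} states that, for functions $\ell_k:\R^n\to\R$ that are $1$-Lipschitz in the Euclidean norm,
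\[
\E\sup_\h\sum_k\varepsilon_k\ell_k(\h(\p_k))\le\sqrt2\,\E\sup_\h\sum_k\inner{\bxi_k}{\h(\p_k)}.
\]
It applies to $\ell_k=\|\cdot-\g(\p_k)\|_q$ because $q\ge2$. Symmetrization, this inequality, and Lemma~\ref{lem.rad} give
\begin{align*}
\E\sup_{\h\in\cS}\big(R(\h)-L(\h)\big)
&\le\frac{2\sqrt2}K\sum_{l=1}^B\E\sup_{\bg\in\conv(\cH)}\sum_k\beta_l(\p_k)\inner{\bxi_k}{\bg(\p_k)}\\
&\le\frac{C\sqrt n}K\sum_{l=1}^B\E\Big(\sum_k\beta_l(\p_k)^2\Big)^{1/2}\le C\kappa\sqrt{\frac nK}.
\end{align*}
The same holds for $L-R$. Changing one sample changes either supremum by at most $2/K$, so McDiarmid's inequality gives the claim. Finally, $\kappa\le\sqrt B$ follows from Cauchy-Schwarz and $\sum_l\beta_l^2\le1$.
\end{proof}

\section{Proof of Theorem~\ref{thm.main}(2)}\label{app.fast}

\subsection{Factoring the incidence matrix of orthants}

An \emph{orthant} is a product $I=I_1\times\dots\times I_d$ of downward closed subsets of $\R$, which may be empty or all of $\R$. Fix points $x_1,\dots,x_N\in\R^d$, not necessarily distinct, with $N\le2^r$ and $d,r\ge1$. Identify two orthants if they give the same sets $\{k:x_{ki}\in I_i\}$ for all $i\in[d]$. The incidence matrix $A_{kI}=\mathbf1\{x_k\in I\}$ then has at most $(N+1)^d$ columns, including a zero column.

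For a complex matrix $F$, let $\fac F$ be the infimum, over factorizations $F=UV$, of the largest Euclidean norm of a row of $U$ times the largest Euclidean norm of a column of $V$. This is a norm; the triangle inequality follows by balancing two factorizations and concatenating them. For real $F$ the factors may be taken real, since $F=[\mathrm{Re}\,U,-\mathrm{Im}\,U]\,[\mathrm{Re}\,V;\mathrm{Im}\,V]$ has the same row and column norms.

\begin{lemma}[Factorization]\label{lem.fac}
We have $\fac A\le\Psi(d,r)$.
\end{lemma}

\begin{proof}
\emph{The first bound.} We construct a family of subsets of $[N]$ with two properties. Each index belongs to at most $\Phi(d,r)$ members, and each set $\{k:x_k\in I\}$ is a disjoint union of at most $\Phi(d,r)$ members. Such a family factors $A$ into two $0/1$ matrices and gives $\fac A\le\Phi(d,r)$.

If $d=0$ or $r=0$, the whole index set is the only member needed. Otherwise, sort the points by their last coordinate and split them into a lower part $S_-$ and an upper part $S_+$, each of size at most $2^{r-1}$. By induction, take the families for $S_-$ and $S_+$ in dimension $d$, and the family for $S_-$ in the first $d-1$ coordinates. If no point of $S_+$ satisfies the last constraint of $I$, use the first family. Otherwise all points of $S_-$ satisfy it, and we use the other two. Both properties follow from $\Phi(d,r)=\Phi(d,r-1)+\Phi(d-1,r-1)$.

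\emph{The second bound.} Let $W_{kI}$ be the number of coordinates $i$ with $x_{ki}\notin I_i$. Define a matrix polynomial by $F(t)_{kI}=t^{W_{kI}}$, so that $F(0)=A$. For $|t|=1$, the factorization with $U$ equal to the identity gives $\fac{F(t)}\le2^{r/2}$.

Near $t=1$ we can do better. Expand
\[
F(t)_{kI}=\sum_{S\subseteq[d]}(t-1)^{|S|}\prod_{i\in S}\mathbf1\{x_{ki}\notin I_i\}.
\]
After reflecting the points, the product indexed by $S$ is the indicator of an orthant in dimension $|S|$. By the first bound, the corresponding matrix has norm at most $\Phi(|S|,r)\le12^{|S|}(13/12)^r$. Put $\theta=r/(144(d+r))$. For $|\vartheta|\le\theta$, we obtain
\[
\fac{F(e^{\mathrm i\vartheta})}\le(1+12\theta)^d(13/12)^r\le e^{r/6}\le2^{r/4}.
\]
By Hahn-Banach, there is a complex linear functional $\lambda$ of dual norm one with $\lambda(A)=\fac A$. Jensen's formula for the polynomial $\lambda(F(t))$ yields
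\[
\log_2\fac A\le\frac1{2\pi}\int_{-\pi}^\pi\log_2|\lambda(F(e^{\mathrm i\vartheta}))|\,d\vartheta
\le\frac r2-\frac\theta\pi\cdot\frac r4=\frac r2-\frac{r^2}{576\pi(d+r)}.
\]
Since $576\pi<2000$, the lemma follows.
\end{proof}

The next step is the standard combination of Maurey's sampling argument with the dual Sudakov inequality. The latter states that, for any seminorm $\|\cdot\|$ on a finite-dimensional Euclidean space, the Euclidean unit ball has a $t$-cover in $\|\cdot\|$ of logarithmic size at most $C(\E\|\zeta\|/t)^2$, where $\zeta$ is standard Gaussian \citep{pajor}.

\begin{lemma}[Covering]\label{lem.cover}
For $0<\epsilon\le1$, the convex hull of the columns of $A$ has an $\epsilon$-cover in $\ell_\infty$ of logarithmic size at most $Cdr\,\Psi(d,r)/\epsilon$.
\end{lemma}

\begin{proof}
Let $\psi=2\Psi(d,r)\ge1$. By Lemma~\ref{lem.fac}, $A=UV$ for real matrices whose rows and columns, respectively, have norm at most $\sqrt\psi$.

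Let $z$ be a convex combination of the columns of $V$. Sample $T=\lceil\psi/\epsilon\rceil$ columns according to its weights. Their average has mean squared distance at most $\psi/T\le\epsilon$ from $z$. Hence the averages of $T$ columns form a Euclidean $\sqrt\epsilon$-cover of the convex hull. Its logarithmic size is at most $Td\ln(N+1)\le Cdr\psi/\epsilon$.

For the seminorm $z\mapsto\|Uz\|_\infty$, we have $\E\|U\zeta\|_\infty\le\sqrt{2\psi\ln(2N)}$. Dual Sudakov with $t=\sqrt\epsilon$ shows that each Euclidean ball of radius $\sqrt\epsilon$ has an $\epsilon$-cover in this seminorm of logarithmic size at most $Cr\psi/\epsilon$. Combine the two covers and apply $U$.
\end{proof}

\subsection{A relative deviation inequality}

\begin{lemma}\label{lem.rel}
Let $\mathcal F$ be a class of functions into $[0,1]$, and let $\Lambda\ge1$. Suppose that for all $0<\epsilon\le1$, its restriction to any $2K$ points has an $\epsilon$-cover in $\ell_\infty$ of size at most $e^{\Lambda/\epsilon}$. Let $P_K$ be the empirical measure of $K$ independent draws from $P$, and let $r=\lceil\log_2(2K)\rceil$. With probability at least $1-\delta$,
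\[
\sup_{f\in\mathcal F}\big|\sqrt{Pf}-\sqrt{P_Kf}\big|\le14\sqrt{\frac{\Lambda r+\ln(2/\delta)}K}.
\]
\end{lemma}

\begin{proof}
\emph{Chaining from below.} Fix $2K$ points and regard each $f$ as a vector in $[0,1]^{2K}$. Put $X(f)=\sum_{k\le K}\varepsilon_k(f_{K+k}-f_k)$. For $s\in[r]$, fix a $2^{-s}$-cover, choose a center $z$ within $2^{-s}$ of $f$, and let $f^{(s)}=(z-2^{-s})_+$. Let $f^{(0)}=0$. Coordinatewise, we have $0\le f^{(s)}\le f\le f^{(s)}+2^{1-s}$. The increment $D_s=f^{(s)}-f^{(s-1)}$ therefore satisfies $|D_s|\le\min\{f,4\cdot2^{-s}\}$.

For $x\in(0,1]$, splitting the sum at $2^s=4/x$ gives $\sum_s2^s\min\{x,4\cdot2^{-s}\}^2\le16x$. Consequently,
\begin{equation}\label{eq.energy}
\sum_{s=1}^r2^s\|D_s\|_2^2\le16\|f\|_1.
\end{equation}

As $f$ varies, $D_s$ takes at most $\exp(\frac32\Lambda2^s)$ values. For a fixed vector $D$, Hoeffding's inequality gives $\Pr(|X(D)|>2\|D\|_2\sqrt t)\le2e^{-t}$. Let $u\ge0$ and $t_s=3\Lambda2^s+u$. Since $2\sum_{s\ge1}\exp(-\frac32\Lambda2^s)\le1$, with probability at least $1-e^{-u}$ we have $|X(D_s)|\le2\|D_s\|_2\sqrt{t_s}$ for all $s$ and $f$. Also, $|X(f-f^{(r)})|\le K2^{1-r}\le1$. On this event, Cauchy-Schwarz and \eqref{eq.energy} give, for all $f$,
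\begin{equation}\label{eq.chain}
|X(f)|\le1+2\Big(\sum_s2^s\|D_s\|_2^2\Big)^{1/2}\Big(\sum_s2^{-s}t_s\Big)^{1/2}\le1+8\sqrt{\|f\|_1(3\Lambda r+u)}.
\end{equation}

\emph{Symmetrization.} Define
\[
Z=K\sup_{f\in\mathcal F,\ |\lambda|\le1}\big\{\lambda(Pf-P_Kf)-\lambda^2(Pf+P_Kf)\big\}.
\]
Let $Z'$ be the same expression with $P$ replaced by the empirical measure of an independent second sample. Jensen's inequality gives $\E e^{Z/32}\le\E e^{Z'/32}$. Exchanging the two samples coordinatewise at random shows that $Z'$ has the law of $\sup_{f,\lambda}\{\lambda X(f)-\lambda^2\|f\|_1\}$ on the combined sample. By \eqref{eq.chain}, with probability at least $1-e^{-u}$ this is at most
\[
1+16(3\Lambda r+u)\le49\Lambda r+16u.
\]
Thus $\E e^{Z/32}\le2e^{49\Lambda r/32}$. By Markov's inequality, $Z\le49\Lambda r+32\ln(2/\delta)$ with probability at least $1-\delta$.

If $Pf+P_Kf>0$, choose $\lambda=(Pf-P_Kf)/(2(Pf+P_Kf))$ in the definition of $Z$. This gives
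\[
\big(\sqrt{Pf}-\sqrt{P_Kf}\big)^2\le\frac{(Pf-P_Kf)^2}{Pf+P_Kf}\le\frac{4Z}K,
\]
which proves the claim. The case $Pf+P_Kf=0$ is trivial.
\end{proof}

\subsection{The generalization bound}

\begin{proof}[Proof of Theorem~\ref{thm.main}(2)]
Fix $2K$ prices. We have $J^\omega(\y,\p)=j$ exactly when
\[
\omega\ln(p_i/p_j)<y_j-y_i\quad(i<j),\qquad\omega\ln(p_i/p_j)\le y_j-y_i\quad(i>j).
\]
This is an orthant in the $n-1$ coordinates $\omega\ln(p_i/p_j)$. Let $A^{j,\omega}$ be the incidence matrix of the given prices in these coordinates. By Lemma~\ref{lem.rep}, on these prices every $\h\in\cS$ has the form
\[
h_j=\sum_{l=1}^B\beta_l\,(u_{l,j,-1}+u_{l,j,1}),\qquad j\in[n],
\]
where $u_{l,j,\omega}$ lies in the convex hull of the columns of $A^{j,\omega}$. Here the zero column absorbs the weight of the rules of the opposite sign.

Use Lemma~\ref{lem.cover} to approximate each of these $2nB$ vectors to within $\epsilon/n$. At each price, this approximates $\h$ to within $2\epsilon$ in $\ell_1$, and hence in every $\ell_q$. The functions $\frac12\|\h-\g\|_q$ take values in $[0,1]$, so they satisfy the hypothesis of Lemma~\ref{lem.rel} with $\Lambda=CBn^3r\,\Psi(n-1,r)$. This proves part (2). Using $\delta/2$ in each part gives both on one event.
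\end{proof}

\section{Proof of Theorem~\ref{thm.lower}}\label{app.lower}

\subsection{A cube of attainable shares}

Let $m\ge2$ be a power of two. Evaluate each polynomial of degree at most three over $\mathbb F_m$ at all $m$ field elements, and apply a fixed nonzero $\mathbb F_2$-linear functional to the values. This gives a list $\mathcal V$ of $m^4$ vectors in $\{0,1\}^m$. The coordinates of a uniform member of $\mathcal V$ are unbiased and four-wise independent.

For $V=(v^1,\dots,v^a)\in\mathcal V^a$ and $z\in[m]^a$, put $\chi_z(V)=\prod_{l=1}^av^l_{z_l}$. For $a=0$ there is one index $z$, and $\chi_z=1$. Expectations below are over uniform $V$.

\begin{lemma}\label{lem.cube}
Let $\mathcal Z\subseteq[m]^a$ have $M\ge1$ elements, and put $\rho=12^{-a/2}M^{-1/2}$. For every $\theta\in[-1,1]^{\mathcal Z}$, there is $\phi:\mathcal V^a\to[-1,1]$ with $\E[\phi\chi_z]=\rho\theta_z$ for all $z\in\mathcal Z$.
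\end{lemma}

\begin{proof}
Let $u\in\R^m$, let $v$ be uniform in $\mathcal V$, and put $Y=\inner uv$. Four-wise independence shows that $Y$ has variance $s^2=\|u\|_2^2/4$, third central moment zero, and fourth central moment at most $3s^4$. Hence $\E Y^4\le3(\E Y^2)^2$, and H\"older's inequality gives
\[
\E|Y|\ge(\E Y^2)^{3/2}(\E Y^4)^{-1/2}\ge\|u\|_2/\sqrt{12}.
\]
If $Y_1,\dots,Y_m$ are jointly independent of $v$, conditioning and Jensen's inequality therefore give
\[
\E\Big|\sum_iv_iY_i\Big|\ge12^{-1/2}\,\E\Big(\sum_iY_i^2\Big)^{1/2}\ge12^{-1/2}\Big(\sum_i(\E|Y_i|)^2\Big)^{1/2}.
\]
By induction on $a$, we have $\E|\sum_zu_z\chi_z|\ge12^{-a/2}\|u\|_2$ for all $u\in\R^{[m]^a}$. For $u$ supported on $\mathcal Z$, the left side is the support function of the compact convex set $\{(\E[\phi\chi_z])_{z\in\mathcal Z}:|\phi|\le1\}$. This set thus contains the Euclidean ball of radius $12^{-a/2}$, and in particular the point $\rho\theta$.
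\end{proof}

\subsection{Markets with many goods}

Since all $n$ shares are observed exactly, each observation must depend on only one hidden sign. The next lemma arranges this.

\begin{lemma}\label{lem.hard}
Let $n\ge4$, $am^4\le n/4$, and $1\le M\le m^a$. Put $b=\lfloor n/4\rfloor$ and $\rho=12^{-a/2}M^{-1/2}$. Let $D=b$ for constant wealth and $D=b^2$ for linear wealth. There are prices $\p^*,\p^1,\dots,\p^{DM}$ and markets $\g^s\in\cS$, indexed by $s\in\{\pm1\}^{DM}$, such that $\g^s(\p^*)$ does not depend on $s$ and
\begin{equation}\label{eq.hard}
\g^s(\p^\iota)=\mathbf c_\iota+\frac\rho9\,s_\iota\mathbf d_\iota,\qquad\iota\in[DM].
\end{equation}
Here $\mathbf c_\iota$ and $\mathbf d_\iota$ do not depend on $s$, and $\|\mathbf d_\iota\|_\infty=1$.
\end{lemma}

\begin{proof}
Designate one \emph{default} good, labeled $0$, together with $b$ \emph{target} goods, $b$ \emph{income} goods, and $am^4$ \emph{screening} goods labeled $(l,v)\in[a]\times\mathcal V$. These are at most $n$ goods in all. Fix $\mathcal Z\subseteq[m]^a$ of size $M$.

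\emph{Prices.} For an income good $j$, a target good $i$, and $z\in\mathcal Z$, define $\p^{jiz}$ as follows. Income good $j$ has price $\frac13+\frac1{3b}$, and each other income good has price $\frac1{3b}$. The non-income goods have prices that sum to $\frac13$ and are proportional to $e^{-x}$. Here $x=0$ for the default good, $x=1$ for target $i$, $x=2$ for each screening good $(l,v)$ with $v_{z_l}=0$, and $x=-1$ for the rest. Define $\p^*$ in the same way, with $j=1$ and with $x=-1$ for all non-income goods other than the default good.

\emph{Consumers.} A type is a pair $(V,S)$, where $V\in\mathcal V^a$ and $S$ is a set of target goods. It is a linear consumer with $y=0$ on the default good, on the goods $(l,v^l)$ for $l\in[a]$, and on $S$. On every other good, $y=-3-\ln n$. Relative to the default good, these other goods have score at most $-3-\ln n+\max\{2,\ln b\}<0$, so they are not bought at any of our prices.

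At $\p^*$, every type buys the default good. Consider $\p^{jiz}$. If $\chi_z(V)=0$, the consumer buys a screening good that does not depend on $S$. If $\chi_z(V)=1$, she buys target $i$ when $i\in S$ and the default good otherwise.

\emph{Populations.} Given $\theta\in[-1,1]^{[b]\times\mathcal Z}$, Lemma~\ref{lem.cube} provides functions $\phi_i$ with $\E[\phi_i\chi_z]=\rho\theta_{iz}$; for $\theta=0$ take $\phi_i=0$. Draw $V$ uniformly, and put each target $i$ in $S$ independently with probability $(1+\phi_i(V))/2$. The resulting mixture $\bg^\theta\in\conv(\cH)$ satisfies
\[
\bg^\theta(\p^{jiz})=\bg^0(\p^{jiz})+\frac\rho2\,\theta_{iz}(\e_i-\e_0).
\]

For constant wealth, use only $j=1$ and take $\g^s=\bg^{2s/9}$. This gives \eqref{eq.hard}.

For linear wealth, write $s=(s^1,\dots,s^b)$ with $s^j\in\{\pm1\}^{[b]\times\mathcal Z}$, and let $\bar s$ be the average of the $s^j$. Put $\theta^j=\frac23s^j-\frac13\bar s$, whose entries lie in $[-1,1]$. Let the population $\bg^{\theta^j}$ own income good $j$, and let $\bg^0$ own all non-income goods. At $\p^{jiz}$, the price-weighted sum of the parameters is
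\[
\frac13\theta^j+\frac1{3b}\sum_{j'=1}^b\theta^{j'}=\frac13\Big(\frac23s^j-\frac13\bar s\Big)+\frac19\bar s=\frac29s^j.
\]
This again gives \eqref{eq.hard}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}(1) and (3)]
Note that $\nu/64\le D\le\nu\le K$. For part (1), apply Lemma~\ref{lem.hard} with $M=\min\{m^a,\lfloor K/D\rfloor\}$. Let $\tau$ put mass $1/(2K)$ on each $\p^\iota$ and the remainder on $\p^*$. Draw $s$ uniformly.

Each $\p^\iota$ is missing from the sample with probability $(1-\frac1{2K})^K\ge\frac12$. On that event, $s_\iota$ is independent of the data. By \eqref{eq.hard} and the triangle inequality, any prediction at $\p^\iota$ then has expected loss at least $\rho/9$. Hence
\[
\Mx(n,K)\ge\frac{DM}{2K}\cdot\frac12\cdot\frac\rho9=\frac{12^{-a/2}D\sqrt M}{36K}.
\]
Part (1) follows from $\lfloor K/D\rfloor\ge K/(2D)$.

For part (3), take $a=0$ and $M=1$, so that $\rho=1$. Let $\tau$ be uniform on $\p^1,\dots,\p^D$, and let $\g$ be the market with all signs positive. The loss of $\g^s$ at $\p^\iota$ is $\frac29\mathbf1\{s_\iota=-1\}$. If $N_\iota$ counts the occurrences of $\p^\iota$ in the sample, then
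\[
\max_s\big(R(\g^s)-L(\g^s)\big)=\frac1{9K}\sum_{\iota=1}^D|N_\iota-K/D|.
\]
Since $K\ge D\ge2$, the binomial variable $N_\iota$ has variance $v\ge K/(2D)\ge\frac12$ and fourth central moment at most $3v^2+v\le5v^2$. H\"older's inequality gives $\E|N_\iota-K/D|\ge\sqrt{v/5}$. The expected maximum is therefore at least $c\sqrt{D/K}$.
\end{proof}

\subsection{Markets with a fixed number of goods}

\begin{proof}[Proof of Theorem~\ref{thm.lower}(2)]
Since $\Mx(n,K)$ is nonincreasing in $K$, we may assume that $K$ is large in terms of $n$. Put $d=n-1$. For an integer $H\ge2$, let $\Omega$ be the set of positive integer vectors $k=(k_1,\dots,k_d)$ with $\prod_ik_i\le H$, and let $M=|\Omega|$. Counting only the vectors with $k_1,\dots,k_{d-1}\le H^{1/d}$ gives $M\ge\frac H2(\frac1d\ln H)^{d-1}$. We can thus choose $H=\lceil C_nK/(\ln K)^{d-1}\rceil$ so that $M\ge2nK$.

\emph{Prices.} Let $x$ be uniform on the grid $\{0,\frac1{H+1},\dots,\frac H{H+1}\}^d$. Let $\tau$ be the law of the price $\p(x)$ proportional to $(e^{x_1},\dots,e^{x_d},1)$. By discrete sine orthogonality, the functions $\psi_k(x)=\prod_i\sqrt2\sin(\pi k_ix_i)$, $k\in\Omega$, are orthonormal on this grid. Write $\psi(x)\in\R^\Omega$ for the vector of their values. Then $\|\psi(x)\|_2^2\le2^dM$.

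\emph{A random market.} For a standard Gaussian $\zeta\in\R^\Omega$ and $\alpha>0$, define
\[
\phi(y)=\alpha\sum_{k\in\Omega}\zeta_k\frac{k_1\cdots k_d}H\prod_{i=1}^d\sqrt2\cos(\pi k_iy_i),\qquad
\g^\zeta(\p)=\int_{[0,1]^d}\e_{J^{-1}((y,0),\p)}\,(1+\phi(y))\,dy.
\]
The linear consumer $(y,0)$ buys good $n$ at $\p(x)$ exactly when $y_i<x_i$ for all $i$. Therefore
\begin{equation}\label{eq.gn}
g^\zeta_n(\p(x))=x_1\cdots x_d+\frac\alpha{\pi^dH}\inner\zeta{\psi(x)}.
\end{equation}

Bernstein's inequality for trigonometric polynomials gives $\|\partial_i\phi\|_\infty\le\pi H\|\phi\|_\infty$. Hence $\|\phi\|_\infty$ is at most twice the maximum of $|\phi|$ on the grid of mesh $1/(4dH)$ in $[0,1]^d$. Each value of $\phi$ is a centered Gaussian with variance at most $2^d\alpha^2M$, so $\E\|\phi\|_\infty\le C_n\alpha\sqrt{M\ln H}$. Choose $\alpha=c_n/\sqrt{M\ln H}$ so that $\|\phi\|_\infty\le1$ with probability at least $0.95$.

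On that event, $1+\phi$ is a probability density. Linear consumers have finitely many patterns on the support of $\tau$, so $\g^\zeta$ then agrees there with a member of $\conv(\cH)\subseteq\cS$.

\emph{The posterior.} Fix a learner, and extend it arbitrarily to data that come from no market. We run it on $\g^\zeta$ for every $\zeta$. Given the sampled prices, the data consist of $nK$ affine functions of $\zeta$. Conditionally on the data and on the learner's randomness, $\zeta$ is thus Gaussian, and its covariance is an orthogonal projection $\Pi$ of rank at least $M-nK\ge M/2$.

Put $s(x)=\|\Pi\psi(x)\|_2$. Orthonormality gives $\E_xs^2=\mathrm{tr}\,\Pi\ge M/2$. Since $s\le\sqrt{2^dM}$, we get $\E_xs\ge2^{-d/2-1}\sqrt M$. Let $\zeta'$ be standard Gaussian, and put $Y=\E_x|\inner{\Pi\zeta'}{\psi(x)}|$. Then $\E Y=\sqrt{2/\pi}\,\E_xs$, while Minkowski's inequality gives $\E Y^2\le(\E_xs)^2$. By the Paley-Zygmund inequality,
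\[
\Pr\big(Y>\tfrac12\E Y\big)\ge\frac1{2\pi}>0.15.
\]
Translating a symmetric convex set cannot increase its centered Gaussian measure \citep{twanderson}. We apply this to the balls of the norm $f\mapsto\E_x|f(x)|$. By \eqref{eq.gn}, whatever the learner predicts, with conditional probability at least $0.15$ its error satisfies
\[
\E_x|\hat h_n(\p(x))-g_n^\zeta(\p(x))|>\frac{\alpha\,\E Y}{2\pi^dH}\ge\frac{c_n}{H\sqrt{\ln H}}.
\]
With probability at least $0.1$, this holds together with $\|\phi\|_\infty\le1$. Some market in $\cS$ therefore forces an expected risk of at least $c_n/(H\sqrt{\ln H})$. By the choice of $H$, this is at least $c_n(\ln K)^{n-5/2}/K$.
\end{proof}

\section{Proof of Corollary~\ref{cor.rates}}\label{app.rates}

\begin{proof}
If $\g\in\cS$, every empirical risk minimizer $\hat\h$ has $L(\hat\h)=0$. Integrating the tails in Theorem~\ref{thm.main}, and using $B\le n$, gives
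\begin{equation}\label{eq.upper}
\E R(\hat\h)\le C\min\Big\{\sqrt{\frac\nu K},\ \frac{n^4r^2\,\Psi(n-1,r)}K\Big\}.
\end{equation}
The first term gives the upper bounds in parts (4) and (5).

(1) Use $\Phi(n-1,r)\le(r+1)^{n-1}$ in \eqref{eq.upper}, together with Theorem~\ref{thm.lower}(2).

(2) Here $\Phi(n-1,r)\le(er/n)^n=K^{o(1)}$, which gives the upper bound. For the lower bound, use Theorem~\ref{thm.lower}(1) with $a=0$ when $n\ge4$, and Theorem~\ref{thm.lower}(2) when $n\in\{2,3\}$.

(3) We have $n\le c_2r$ and $2^r\le4K$. The second term in \eqref{eq.psi} thus gives $\Psi(n-1,r)\le2K^{1/2-1/(2000(1+c_2))}$, and the upper bound follows from \eqref{eq.upper}. For the lower bound, take $m=16$ and $a=\lfloor\min\{2^{-18}c_1,\frac14\}\log_2K\rfloor$. Then $am^4\le n/4$ and $m^a\le K$. For large $K$, Theorem~\ref{thm.lower}(1) gives $\Mx(n,K)\ge c\,(4/3)^{a/2}/K$, which is at least $K^{-1+\eta}$ for some $\eta>0$.

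(4) Fix a power of two $m\ge2$, and take $a=\lceil\log_mK\rceil$. Then $m^a\ge K$, and $am^4\le n/4$ for large $K$. Theorem~\ref{thm.lower}(1) gives $\Mx(n,K)\ge cK^{-\frac12\log_m12}\sqrt{\nu/K}$. Since $m$ is arbitrary, the claim follows.

(5) Take $a=5\lceil A\rceil$, and let $m$ be the largest power of two with $am^4\le n/4$. For $n\ge n_0(A)$, we have $m\ge n^{1/5}$ and so $m^a\ge K$. Theorem~\ref{thm.lower}(1) gives $\Mx(n,K)\ge c\,12^{-a/2}\sqrt{\nu/K}$. Only finitely many pairs $(n,K)$ remain, and $\Mx(n,K)>0$ for each of them by Theorem~\ref{thm.lower}(2).
\end{proof}

\end{document}
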